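# The cutoff frequency of coRNN: A sharp and width-independent limit on resolving fast inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of coupled oscillators are natural candidates for processing oscillatory signals. We ask how fast an oscillation the coupled oscillatory recurrent neural network (coRNN) can resolve when its weights are bounded but its number of neurons is not. We prove that there is a sharp cutoff frequency and compute it, including the constant. Above the cutoff, the output of every network is exponentially insensitive to the phase of a periodic burst. Below it, coRNNs approximate every continuous function of finitely many band-limited filters. The cutoff grows like the square of the recurrent weight norm, although the frequencies of the linearized network grow at most linearly. As a consequence, the exponent $1/2$ in the weight hypothesis of Rusch and Mishra is exactly critical for resolving individual input samples.

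## 1 Introduction

Recurrent neural networks (RNNs) that discretize a differential equation with a small time step are an established tool for long sequences. Their one-step Jacobians are close to the identity, which lets information and gradients travel over many steps. The *coupled oscillatory RNN* (coRNN) of Rusch & Mishra (2021) is a prominent example. Its analysis rests on a hypothesis that bounds the recurrent weights in terms of the time step. Its authors propose oscillatory data, such as EEG and seismic recordings, as a natural field of application.

Oscillator networks are universal when their weights are unrestricted (Lanthaler et al., 2023). With restricted weights, a state that changes little in one step may be unable to follow an input that changes a lot. A linear frequency response does not settle this issue, because a wide nonlinear network can exploit cancellations and instabilities. This raises the following question: *what is the highest frequency at which a coRNN, with bounded weights and arbitrarily many neurons, can detect the phase of its input?*

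In this article, we answer the question in the limit of long sequences, with matching upper and lower bounds. The results apply to the nonlinear, discrete-time network, to inputs of full amplitude, and to all values of the frequency and damping parameters. The main new tool is an inequality for $\tanh$ in the complex plane. It shows that an arbitrary recurrent network is, to leading order, analytic in the same strip of complex time as a single neuron driven at maximal speed.

## 2 The RNN and its cutoff frequency

Fix $\gamma,\epsilon>0$, and write $h=\Delta t=1/N$ and $t_n=nh$. For an input $u\in[-1,1]^N$, the hidden states $\mathbf y_n,\mathbf z_n\in\mathbb R^m$ start from zero and satisfy

$$
\mathbf y_n=\mathbf y_{n-1}+h\mathbf z_n,\qquad 
\mathbf z_n=\mathbf z_{n-1}+h'(\mathbf f_n-\gamma\mathbf y_{n-1}-\epsilon\mathbf z_{n-1}),\tag{1}
$$

with the force $\mathbf f_n=\tanh(\mathbf W\mathbf y_{n-1}+\mathcal W\mathbf z_{n-1}+\mathbf Vu_n+\mathbf b)$. The choices $h'=h$ and $h'=h/(1+\epsilon h)$ give the versions of coRNN with explicit and implicit damping, and we treat both. The output is $\mathrm{out}(u)=\mathbf c^\top\mathbf y_N+c_{\rm out}$.

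Fix $\vartheta\ge0$ and $\alpha>0$, and let $R=R_N$ satisfy $N^\alpha\le R\le N^{1-\alpha}$. We call a network *admissible* if

$$
\|\mathbf W\|_\infty\le R,\qquad \|\mathcal W\|_\infty\le\vartheta R,\qquad \|\mathbf V\|_\infty\le R^{1/5},\qquad \|\mathbf c\|_1\le N^2.\tag{2}
$$

Here $\|\cdot\|_\infty$ is the maximal absolute row sum. The width and the biases are arbitrary, and $N^2$ may be replaced by any higher power of $N$. For a target $\mathcal T:[-1,1]^N\to\mathbb R$, set

$$
\mathrm{err}(\mathcal T)=\inf_{\text{admissible networks}}\ \sup_{u\in[-1,1]^N}|\mathrm{out}(u)-\mathcal T(u)|.
$$

We study the part of the input near a fixed time $t\in(0,1)$, and put $k=\lfloor tN\rfloor$. Let $g$ solve $g''+\epsilon g'+\gamma g=0$ with $g(0)=0$ and $g'(0)=1$. Let $\lambda$ be the positive root of $\lambda^2=\vartheta R\lambda+R$, and define

$$
s(t)=\int_0^t|g'|+\vartheta\Big(1+\int_0^t|g''|\Big),\qquad S=R\,s(t),\qquad \Lambda=\lambda(1-t).
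$$

The *cutoff frequency* is

$$
\boxed{\ \Omega=\frac2\pi\,S\Lambda\ }\tag{3}
$$

It has order $R^2$ if $\vartheta>0$, and order $R^{3/2}$ without velocity coupling ($\vartheta=0$).

All limits are taken as $N\to\infty$. The constants $c,C>0$ and the $o(1)$ terms are uniform over admissible networks and inputs. Since $\sqrt R\le\lambda\le CR$, we have $h\lambda\to0$, and every power of $N$ is $e^{o(\lambda)}$.

**Motivation and background.** The scheme (1) is first-order accurate for the linear oscillator, so

$$
(\mathbf y_n,\ \mathbf z_n,\ \gamma\mathbf y_n+\epsilon\mathbf z_n)
=h\sum_{j\le n}\big[(g,\,g',\,-g'')(t_n-t_j)+O(h)\big]\mathbf f_j.\tag{4}
$$

Thus $\int_0^t|g'|$ and $1+\int_0^t|g''|$ are asymptotically the largest velocity and acceleration of a neuron at time $t$. The recurrent part of a preactivation therefore moves with speed at most about $S$.

This suggests (3) heuristically. The poles of $\tanh$ at $\pm i\pi/2$ give the function $\tau\mapsto\tanh(S\tau)$ a component of size about $e^{-\pi\omega/(2S)}$ at angular frequency $\omega$. An instability can amplify such a trace by $e^\Lambda$ in the remaining time, and the two factors balance at $\omega=\Omega$. The main difficulty is that $\tanh$ is unbounded near its poles. Feedback among many neurons might therefore produce singularities much closer to the real axis.

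**Related work.** Lanthaler et al. (2023) prove universality of neural oscillators, and Huang et al. (2025) give upper bounds on the approximation error. Li et al. (2021) and Wang et al. (2023) relate approximation by RNNs to the decay of memory. Munigety (2026) studies a trade-off between memory and stability that is governed by damping.

The closest obstructions concern linear recurrences. François et al. (2025) show that a finite width limits temporal resolution. Ran-Milo et al. (2024) show that real diagonal recurrences need exponentially large dimension or parameters to express certain delays and oscillations. For shallow networks, Attali (2026) derives approximation limits from holomorphic extension under coefficient constraints. In contrast, we allow arbitrary nonlinear feedback and unlimited width, and we locate the threshold exactly.

Our impossibility proof uses a classical principle from exponential averaging and separatrix splitting: a bounded function that is holomorphic in a strip and has a short period is exponentially close to a constant. For this circle of ideas, see Neishtadt (1984), Fiedler & Scheurle (1996) and Fruchard & Schäfke (2001). What we add is the optimal strip, uniformly in the dimension. Our construction uses auxiliary clocks and the linear regime of $\tanh$, as do Lanthaler et al. (2023). Its exponential cancellations resemble those of superoscillations (Ferreira & Kempf, 2006).

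## 3 Rigorous analysis of the cutoff frequency

**Bounds in complex time.** Write $\Pi(\rho)=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\rho\}$. The bound $|\tanh|\le1$ fails off the real axis, but it survives on average over vertical segments.

**Proposition 3.1.** *Let $A$ be bounded and holomorphic on $\Pi(\rho)$ and real on $\mathbb R$, with $\sup|\operatorname{Im}A|<\pi/2$. Then for all $x\in\mathbb R$ and $|\tau|<\rho$,*

$$
\Big|\operatorname{Im}\int_x^{x+i\tau}\tanh A(\zeta)\,d\zeta\Big|\le|\tau|.\tag{5}
$$

The proof is given in **SM** §A. The constant $1$ in (5) is what makes the cutoff sharp.

**Above the cutoff.** Let $(P_n)_{n\in\mathbb Z}$ be a sequence in $[-1,1]$ with period $p=p_N\ge2$, and let $\omega=2\pi/(ph)$ be its angular frequency. Define an envelope and a window by

$$
w(\zeta)=e^{-R^{3/2}(\zeta-t_k)^2},\qquad I=\{n:|t_n-t_k|\le R^{-1/8}\}.
$$

For $j\in\mathbb Z$, let $u^j$ be the input with $u^j_n=w(t_n)P_{n+j}$ for $n\in I$. Outside $I$, it takes arbitrary values in $[-1,1]$ that do not depend on $j$. These inputs differ only in the phase of the burst.

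**Proposition 3.2.** *Fix $q>0$ and assume $\omega\ge q\Omega$. For every admissible network and every $j$, the hidden states generated by $u^j$ and $u^0$ differ at the end of $I$ by at most $e^{-(q-o(1))\Lambda}$ in the maximum norm. Moreover,*

$$
|\mathrm{out}(u^j)-\mathrm{out}(u^0)|\le e^{-(q-1-o(1))\Lambda}.\tag{6}
$$

*Sketch of the proof.* We switch the dynamics smoothly on before the burst and off after it. We then shift the switch and the envelope by a complex time $\zeta$, keeping the pattern fixed. The final state is $ph$-periodic in $\zeta$. Proposition 3.1 lets us continue it to almost all of $\Pi(\pi/(2S))$, so its nonconstant Fourier coefficients are exponentially small. The full proof is in **SM** §B.

**Below the cutoff.** For a real Schwartz function $\psi$, write $\hat\psi(\xi)=\int\psi(x)e^{-i\xi x}dx$ and define the filter

$$
\mathcal F_\psi(u)=h\Omega\sum_{n=1}^N\psi\big(\Omega(t_n-t_k)\big)u_n.
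$$

Its kernel is band-limited to $[-\Omega,\Omega]$ exactly when $\hat\psi$ is supported in $[-1,1]$.

**Proposition 3.3.** *Assume that $h\Omega$ stays bounded. Let $\psi_1,\dots,\psi_d$ be real Schwartz functions with Fourier transforms supported in $[-1,1]$, and let $H:\mathbb R^d\to\mathbb R$ be continuous. Then*

$$
\mathrm{err}\big(H(\mathcal F_{\psi_1},\dots,\mathcal F_{\psi_d})\big)\longrightarrow0.
$$

*Sketch of the proof.* A few neurons generate a clock that passes time $t$ with speed almost $S$. A bank of neurons with different biases reads the clock and the input, and a signed average of their forces yields an exponentially small multiple of the filter. An unstable oscillator amplifies this signal until the final time. The full proof is in **SM** §C.

## 4 Applications

**Linear filters.** When the cutoff lies far below the sampling frequency, we obtain a complete characterization.

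**Corollary 4.1.** *Assume $h\Omega\to0$, and let $\psi$ be a real Schwartz function. Then $\mathrm{err}(\mathcal F_\psi)\to0$ if and only if $\hat\psi$ is supported in $[-1,1]$. In general, $\liminf\mathrm{err}(\mathcal F_\psi)\ge\sup_{|\xi|>1}|\hat\psi(\xi)|$.*

*Proof.* Sufficiency is Proposition 3.3. Given $\xi>1$, choose even periods $p$ with $\omega/\Omega\to\xi$. Take $P_n=\cos(\omega(t_n-t_k)+\phi)$, and zero input outside $I$. Then $u^{p/2}=-u^0$, and by (6) the two outputs differ by $o(1)$. Since $\Omega R^{-3/4}\to\infty$, we have $\mathcal F_\psi(u^0)\to\int\psi(x)\cos(\xi x+\phi)\,dx$. This equals $|\hat\psi(\xi)|$ for a suitable $\phi$. ∎

**Individual samples.** There is a zero–one law when the cutoff crosses the Nyquist frequency $\pi/h$.

**Corollary 4.2.** *Assume $h\Omega\to\Theta\in[0,\infty]$.*

1. *If $\Theta<\pi$, then $\mathrm{err}(u_k)\to1$, which is the error of the constant output $0$.*
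2. *If $\Theta>\pi$, then $\mathrm{err}(H(u_k,\dots,u_{k+d}))\to0$ for every fixed $d$ and continuous $H$.*

*Proof.* For the first claim, apply (6) to $P_n=(-1)^{n-k}$. Here $\omega=\pi/h$, $u^0_k=1$ and $u^1_k=-1$.

For the second, decreasing $R$ shrinks the admissible class, so we may assume $\Theta<\infty$. Choose a real Schwartz function $\phi$ with $\phi(0)=1$ and $\hat\phi$ supported in $[\pi-\Theta,\Theta-\pi]$. Set

$$
\phi_*(x)=\phi(x)\frac{\sin\pi x}{\pi x},\qquad \psi_j(x)=\Theta^{-1}\phi_*(x/\Theta-j).
$$

Then $\hat\psi_j$ is supported in $[-1,1]$. Since $\phi_*(0)=1$ and $\phi_*$ vanishes at the other integers, dominated convergence gives $\mathcal F_{\psi_j}(u)=u_{k+j}+o(1)$ uniformly in $u$. Now apply Proposition 3.3. ∎

**The weight hypothesis.** Equation (8) of Rusch & Mishra (2021), stated for $\gamma=\epsilon=1$, assumes

$$
\max\{1+\|\mathbf W\|_\infty,\ \|\mathcal W\|_\infty\}\le(1+h)N^{1-r},\qquad \tfrac12\le r\le1.\tag{7}
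$$

Take $\vartheta=1$ and $R\sim\kappa\sqrt N$. The threshold in Corollary 4.2 is then

$$
\kappa_*(t)=\frac{\pi}{\sqrt{2(1-t)s(t)}}.
$$

For $\gamma=\epsilon=1$, we have $0<g'\le1$ and $-1\le g''<0$ on $[0,1]$. Hence $s(t)=2+g(t)-g'(t)\le1+2t$. It follows that $(1-t)s(t)\le9/8$ and $\kappa_*(t)\ge2\pi/3$. For example, $\kappa_*(1/2)\approx2.30$.

Hypothesis (7) allows only $\kappa\le1$. Subject to the input and readout bounds in (2), no network that satisfies it can therefore approximate $u_k$, whatever its width. Indeed, $\limsup h\Omega\le9/(4\pi)<2\pi/8$, so the phase of every burst of period at most $8$ is lost. For any exponent $r<1/2$, all continuous functions of $u_k,\dots,u_{k+d}$ become approximable. With $\mathcal W=0$, the threshold is instead at $R$ of order $N^{2/3}$, that is, at $r=1/3$.

**On the exploding gradient problem.** Suppose an admissible network separates two phases of a burst of frequency $\omega\ge q\Omega$ by a fixed margin. Consider the map from the state at the end of $I$ to the final state. By Proposition 3.2 and the mean value theorem, its Jacobian has norm at least $e^{(q-o(1))\Lambda}$ somewhere between the two states. Thus, reaching any fixed fraction of the cutoff requires exponentially large Jacobians.

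This is consistent with the product bound $(1+3\Delta t^r)^{n-k}$ in equation (14) of Rusch & Mishra (2021). The first-order expansion of that product made there is not valid over $N$ steps when $r<1$, and we do not use it.

## 5 Discussion

We determined the highest frequency at which a coRNN with bounded weights can detect phase. It is $2/\pi$ times the product of the maximal speed of a preactivation and the logarithm of the available amplification. Additional neurons cannot raise it. The formula also identifies a role for the velocity coupling $\mathcal W$, which raises the cutoff from order $R^{3/2}$ to order $R^2$.

The results have several limitations. They are asymptotic and concern the horizon $N\Delta t=1$ of the original analysis. The published experiments use longer horizons, which leave more time for amplification. Proposition 3.2 uses real-valued inputs and the bound on $\mathbf V$, and it concerns the phase of a burst, not its presence. Proposition 3.3 needs exponentially precise cancellations and says nothing about training. Determining the cutoff for inputs from a finite alphabet, or for noisy hidden states, is a natural next step.

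---

# Supplementary Material

## A Proof of Proposition 3.1

By scaling and reflection, we may assume $\rho=\pi/2$ and $\tau\ge0$. We factor

$$
1\pm\tanh A=e^{\pm A}\cdot\operatorname{sech}A.
$$

Each factor is bounded, holomorphic, real on $\mathbb R$, and has positive real part. Any function $U$ on $\Pi(\pi/2)$ with these properties can be written as

$$
U(\zeta)=\frac1\pi\int_{\mathbb R}\operatorname{sech}(\zeta-a)\,\operatorname{Re}U(a+i\pi/2)\,da,
$$

where the boundary density is bounded and nonnegative. Indeed, the real parts agree by the Poisson formula for the strip, and both sides are real on $\mathbb R$.

Hence $1\pm\tanh A$ is a nonnegative mixture of the products

$$
\operatorname{sech}(\zeta-a)\operatorname{sech}(\zeta-a')=\frac1{\sinh(a'-a)}\int_a^{a'}\operatorname{sech}^2(\zeta-v)\,dv.
$$

For real $v$ and $0\le\tau<\pi/2$,

$$
\operatorname{Im}\int_x^{x+i\tau}\operatorname{sech}^2(\zeta-v)\,d\zeta=\frac{\sin2\tau}{\cosh2(x-v)+\cos2\tau}\ge0.
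$$

All mixtures converge absolutely and uniformly on the segment. Therefore $\operatorname{Im}\int_x^{x+i\tau}(1\pm\tanh A)\,d\zeta\ge0$ for both signs, which is (5). ∎

## B Proof of Proposition 3.2

### B.1 Lipschitz bounds

For $X=(\mathbf y,\mathbf z)$, let $|X|$ denote the maximum norm, and put $\|X\|=\max(\lambda|\mathbf y|,|\mathbf z|)$. One step of (1) is $X\mapsto X+hG(X,u)$, where

$$
G^z=\frac{h'}h(\tanh\mathbf A-\gamma\mathbf y-\epsilon\mathbf z),\qquad G^y=\mathbf z+hG^z,\qquad \mathbf A=\mathbf W\mathbf y+\mathcal W\mathbf z+\mathbf Vu+\mathbf b.
$$

Since $R/\lambda+\vartheta R=\lambda$, the map $X\mapsto\mathbf A$ is $\lambda$-Lipschitz from $\|\cdot\|$ to $|\cdot|$. For real arguments, it follows that

$$
\|G(X,u)-G(X',u)\|\le(1+o(1))\lambda\|X-X'\|,\qquad |G(X,u)|\le C(1+|X|).\tag{8}
$$

The steps after $I$ thus amplify differences by at most $e^{(1+o(1))\Lambda}$, and the readout contributes a factor $e^{o(\lambda)}$. It remains to prove the bound on the states at the end of $I$.

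### B.2 Switching the dynamics on and off

Put $\delta=R^{-1/8}$ and

$$
\chi(\zeta)=\pi^{-1/2}R^{3/4}\int_{-2\delta}^{2\delta}w(\zeta-\tau)\,d\tau.
$$

On $\mathbb R$ we have $0\le\chi\le1$, and

$$
1-\chi(t_n)\le e^{-R^{5/4}}\quad(n\in I),\qquad w(t_n)\le e^{-R^{5/4}}\quad(n\notin I).\tag{9}
$$

Fix $0<\theta<\theta_1<\theta_2<1$, and set $\rho_0=\theta\pi/(2S)$. On $\Pi(\rho_0)$, elementary Gaussian bounds give

$$
|w|+|\chi|\le C,\qquad |w'|+|\chi'|\le CR^{3/4},\qquad h\sum_{n\in\mathbb Z}|\chi(t_n+\zeta)|\le C\delta.\tag{10}
$$

In particular, $|\operatorname{Im}\mathbf Vw|\le CR^{1/5-1/4}=o(1)$ there.

Write $I=\{n_-+1,\dots,n_+\}$. For $n_-\le n\le n_+$, let $Y_n^j$ be the state generated by $u^j$. Continue this finite sequence in both directions by

$$
Y^j_n=Y^j_{n-1}+h\chi(t_n)G(Y^j_{n-1},0),\qquad n\in\mathbb Z\setminus I.
$$

By (8) and (10), these steps are bijections, their compositions are bi-Lipschitz with constant $e^{C\lambda\delta}=e^{o(\lambda)}$, and their total displacement in $|\cdot|$ is $O(\delta)$. Hence the limits $Y^j_{\pm\infty}$ exist, and

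$$
\|Y^j_{n_+}-Y^0_{n_+}\|\le e^{o(\lambda)}\|Y^j_\infty-Y^0_\infty\|.\tag{11}
$$

The limit $X_*=(\mathbf y_*,\mathbf z_*)=Y^j_{-\infty}$ is bounded and does not depend on $j$. By (4),

$$
|\mathbf z_*|\le\int_0^t|g'|+o(1),\qquad |\gamma\mathbf y_*+\epsilon\mathbf z_*|\le\int_0^t|g''|+o(1).\tag{12}
$$

### B.3 Complex shifts

For $\zeta\in\Pi(\rho_0)$ and $n\in\mathbb Z$, consider the equation

$$
X_n(\zeta)=X_*+h\sum_{i\le n}\chi(t_i+\zeta)\,G\big(X_{i-1}(\zeta),\,w(t_i+\zeta)P_i\big).\tag{13}
$$

To make it well defined, we project each preactivation onto the closure of $\Pi(\theta_2\pi/2)$ before applying $\tanh$. The activation is then bounded and Lipschitz on $\mathbb C$, so (8) holds for complex arguments with Lipschitz constant $C\lambda$.

Let $X^{(l)}$ be the Picard iterates of (13), starting from $X^{(0)}_n=X_*$. Induction with (10) gives, uniformly in $n$ and $\zeta$,

$$
|X^{(l)}_n-X_*|\le C\delta,\qquad \|X^{(l+1)}_n-X^{(l)}_n\|\le C\lambda\frac{(C\lambda\delta)^l}{l!}.\tag{14}
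$$

The factorial appears because the iterated sums run over strictly decreasing indices. The iterates therefore converge uniformly to a solution of (13). Since $P$ has period $p$, each iterate satisfies

$$
X^{(l)}_{n+p}(\zeta)=X^{(l)}_n(\zeta+T),\qquad T:=ph\le\frac{C}{R\lambda}.\tag{15}
$$

The last inequality is where we use $\omega\ge q\Omega$.

We now show that the projection is inactive on almost the whole strip. Set

$$
M=\lceil\log_2N\rceil+1,\qquad J=\lceil\lambda\sqrt\delta\rceil,\qquad \rho_l=\rho_0-lMT.
$$

By (15), $JMT\le C\sqrt\delta\,(\log N)/R$, so $\rho_J=(1-o(1))\rho_0$.

**Claim.** *For large $N$, all $l\le J$ and all $n$, the function $X^{(l)}_n$ is holomorphic on $\Pi(\rho_l)$. On this strip, the preactivations*

$$
\mathbf A^{(l)}_n=\mathbf W\mathbf y^{(l)}_{n-1}+\mathcal W\mathbf z^{(l)}_{n-1}+\mathbf Vw(t_n+\zeta)P_n+\mathbf b
$$

*satisfy $|\operatorname{Im}\mathbf A_n^{(l)}|\le\theta_1\pi/2$.*

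The case $l=0$ follows from $|\operatorname{Im}\mathbf Vw|=o(1)$. Assume the claim for some $l<J$. Then $f=X_n^{(l+1)}$ is holomorphic on $\Pi(\rho_l)$, bounded by $C$, and real on $\mathbb R$. By (15), its moving average $\bar f(\zeta)=T^{-1}\int_0^Tf(\zeta+\tau)\,d\tau$ satisfies exactly

$$
\bar f'(\zeta)=\frac1p\sum_{i=n+1}^{n+p}\chi(t_i+\zeta)\,G\big(X^{(l)}_{i-1}(\zeta),\,w(t_i+\zeta)P_i\big).\tag{16}
$$

In particular, $|\bar f'|\le C$.

*The function $f$ is close to its average.* Let $D(\rho)=\sup_{\Pi(\rho)}|f'|$. On $\Pi(\rho)$ we have $|f-\bar f|\le TD(\rho)/2$. Cauchy's estimate on discs of radius $T$, applied to $f$ and to $f-\bar f$, gives

$$
D(\rho_l-T)\le C/T\le CN,\qquad D(\rho-T)\le C+\tfrac12D(\rho).
$$

Iterating the second inequality $M-1$ times yields $D(\rho_{l+1})\le C$. Thus $|f-\bar f|\le CT=o(1/R)$ on $\Pi(\rho_{l+1})$.

*The average has small imaginary part.* Integrate (16) along a vertical segment from a real point $x$. On this segment, $\chi(t_i+\zeta)$ differs by $o(1)$ from $\chi(t_i+x)\in[0,1]$. By (14), we also have

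$$
G^y=\mathbf z_*+o(1),\qquad G^z=\tanh\mathbf A^{(l)}_i-(\gamma\mathbf y_*+\epsilon\mathbf z_*)+o(1).
$$

Proposition 3.1 applies to each component of $\mathbf A_i^{(l)}$. Together with (12), it gives

$$
|\operatorname{Im}\bar f^{\,y}|\le\rho_0\Big(\int_0^t|g'|+o(1)\Big),\qquad 
|\operatorname{Im}\bar f^{\,z}|\le\rho_0\Big(1+\int_0^t|g''|+o(1)\Big).
$$

Combining the two steps with (2), we obtain on $\Pi(\rho_{l+1})$

$$
|\operatorname{Im}\mathbf A^{(l+1)}_{n+1}|\le\rho_0S+o(1)=\theta\pi/2+o(1).
$$

The error terms are uniform in $l$ and $n$, so the claim follows.

By (14), for all $l\ge J$ we have $|\mathbf A^{(l)}_n-\mathbf A^{(J)}_n|\le C\lambda^2(C\sqrt\delta)^J=o(1)$. Hence the projection is inactive on $\Pi(\rho_J)$ for all later iterates as well. These iterates, and their uniform limit $X_n$, are therefore holomorphic on $\Pi(\rho_J)$.

### B.4 Conclusion

The function $Z(\zeta)=\lim_{n\to\infty}X_n(\zeta)$ is holomorphic and bounded by $C$ on $\Pi(\rho_J)$, and it is $T$-periodic by (15). Shifting the contour bounds its Fourier coefficient of index $l$ by $Ce^{-|l|\omega\rho_J}$. Since $\omega\rho_0\ge\theta q\Lambda$, we get

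$$
|Z(\zeta)-Z(0)|\le e^{-(\theta q-o(1))\Lambda},\qquad\zeta\in\mathbb R.
$$

The real sequence $n\mapsto X_{n+j}(-jh)$ has the limit $X_*$ at $-\infty$, and it obeys the recursion with coefficients $\chi(t_n)$ and inputs $w(t_n)P_{n+j}$. By (9), the sequence $Y^j_n$ obeys the same recursion up to defects of total size $e^{o(\lambda)-R^{5/4}}$. The discrete Gronwall inequality gives

$$
\|Y^j_\infty-Z(-jh)\|\le e^{o(\lambda)-R^{5/4}}.
$$

This error is negligible because $\lambda\le CR$. By (11), the states at the end of $I$ differ by at most $e^{-(\theta q-o(1))\Lambda}$. As $\theta<1$ was arbitrary, the proposition follows. ∎

## C Proof of Proposition 3.3

Since $h\Omega$ is bounded, the filters are uniformly bounded, and we may replace $H$ by a polynomial. Every polynomial is a linear combination of powers of linear forms, and $\mathcal F_\psi$ is linear in $\psi$. Moreover, replacing $\psi$ by $\psi(q\,\cdot)$ changes $\mathcal F_\psi$ by an amount that tends to zero as $q\uparrow1$, uniformly in $N$ and $u$.

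Networks can be run in parallel, in which case their readout norms add. It therefore suffices to approximate $(\mathcal F_\psi)^j$ with readout norm $o(N^2)$, where $j\ge1$ is fixed and $\hat\psi$ is supported in $[-q,q]$ for some $q<1$.

### C.1 Mixtures of neurons

A *unit* is a scalar pair $(y_n,z_n)$ that starts from zero and obeys (1). We consider finite systems of units whose forces have the form

$$
f_n=\sum_i\int\tanh(B_i-\beta)\,d\nu_i(\beta),\qquad\sum_i\|\nu_i\|_{TV}\le1.\tag{17}
$$

The sum is finite. Each $B_i$ is a linear form in the previous positions, the previous velocities and $u_n$. Its coefficients on these three groups have $\ell^1$ norms at most $R$, $\vartheta R$ and $1$, respectively.

If the signed measures $\nu_i$ are finitely supported, introduce one neuron for each atom. All neurons share $\gamma$ and $\epsilon$, so each unit is exactly a linear combination of its neurons, with coefficients of $\ell^1$ norm at most $1$. Substituting these combinations into the $B_i$ gives a coRNN that obeys the three weight bounds in (2), and it does not increase the readout norm.

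General measures can be discretized, without increasing their mass, so that the forces converge uniformly. For fixed $N$, the outputs then converge uniformly in $u$. We may therefore work with (17). Constant forces are obtained by taking $B_i=0$.

Let $F$ be entire and real on $\mathbb R$, with $F(-\infty)=0$. Suppose that $F'$ has Gaussian decay on the closure of $\Pi(\pi/2)$. A form of Stieltjes inversion gives

$$
F(x)=\int\big(1+\tanh(x-\beta)\big)\varphi(\beta)\,d\beta,\qquad 
\varphi(\beta)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}F'(\beta+i\tau)\,d\tau.\tag{18}
$$

To check this, differentiate and take Fourier transforms. The transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$, while $\hat\varphi=\widehat{F'}\,\sinh(\pi\xi/2)/(\pi\xi)$.

In particular, for any fixed such $F$, a small constant multiple of $F(B_i)$ is a force of the form (17). Below, $c_0>0$ denotes a constant that is small enough for this purpose.

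### C.2 Clocks

The units in this subsection do not read the input. We say that $v_n$ *tends to* a function $v$ if $\max_n|v_n-v(t_n)|\to0$.

**A slow clock.** Take the force $\tanh(\gamma y_{n-1}+\beta)$ with a small fixed $\beta>0$. The position $v_n$ of this unit tends to the solution, starting from rest, of

$$
v''+\epsilon v'=\tanh(\gamma v+\beta)-\gamma v=\beta+O(\beta^3).
$$

This solution is strictly increasing on $[0,1]$.

**Switching forces.** Let $\Phi\ne0$ be a polynomial with $\Phi(0)=\Phi'(0)=0$, and put $Q=\Phi''+\epsilon\Phi'+\gamma\Phi$. The force

$$
c_0Q(0)+\frac{c_0}2\int_0^1\Big(1+\tanh\big(R(v_{n-1}-v(\tau))\big)\Big)Q'(\tau)\,d\tau
$$

tends to $c_0Q$. By (4), the resulting position $y_n$ tends to $c_0\Phi$. The force $\tanh(Ry_{n-1})$, applied to a further unit, then tends to $\operatorname{sign}\Phi$ away from the zeros of $\Phi$. In this way we obtain every step function with values $\pm1$ as a limiting force.

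**A fast clock.** Drive two units $(y^1,z^1)$ and $(y^2,z^2)$ by such step functions. Choose both equal to $1$ near $t$. On $[0,t]$, outside a set of small measure, choose them equal to $\operatorname{sign}g'(t-\cdot)$ and $\operatorname{sign}g''(t-\cdot)$, respectively. For a small fixed $\varsigma>0$, put

$$
x_n=(1-\varsigma)R\,y^1_{n-1}+\vartheta R\,z^2_{n-1}-\beta_0,
$$

with $\beta_0$ chosen so that $x_k=0$.

By (1) and (4), the quotient $(x_{n+1}-x_n)/(hR)$ tends near $t$ to a continuous function. Its value $s_0$ at $t$ can be made arbitrarily close to $s(t)$, and we arrange that

$$
s_0>q\,s(t).\tag{19}
$$

Fix $\delta_0>0$ so small that, for large $N$, the quotient is at least $s_0/2$ on $[t-2\delta_0,t+\delta_0]\subset(0,1)$. Require also that $g>0$ on $(0,2\delta_0]$.

**A delayed clock.** The fast clock may also cross zero at earlier times. To cancel these crossings, take a unit $y^3$ with force

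$$
c_0\int_{-\infty}^{R(v_{n-1}-v(t-\delta_0))}e^{-\tau^2}d\tau,
$$

and set $\tilde x_n=x_n-\varsigma R\,y^3_{n-1}$. Both clocks respect the coefficient bounds in (17).

The new force is at most $e^{-cR^2}$ up to time $t-2\delta_0$. The limit of $y^3_n$ is nonnegative up to time $t$ and positive at $t$. The limit of $x_n/R$ is negative on $[t-2\delta_0,t)$ and zero at $t$. Hence, for some $0<\delta_1\le\delta_0$,

$$
|\tilde x_n-x_n|\le e^{-cR^2}\quad(t_n\le t-2\delta_0),\qquad 
\tilde x_n\le-cR\quad(t-2\delta_0\le t_n\le t+\delta_1).\tag{20}
$$

### C.3 Sampling

Put $K=\Omega/(Rs_0)$, which has order $\lambda$. Define

$$
\Psi(x)=\psi(Kx)e^{-x^2},\qquad F(x)=\eta\int_{-\infty}^x\Psi,
$$

where $\eta=e^{-(1+o(1))\Lambda}$ will be fixed in §C.4. The sampling force is

$$
\begin{aligned}
e_n&=F(x_n+hu_n)-F(x_n)-F(\tilde x_n+hu_n)+F(\tilde x_n)\\
&=\eta hu_n\int_0^1\big[\Psi(x_n+\tau hu_n)-\Psi(\tilde x_n+\tau hu_n)\big]\,d\tau.
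\end{aligned}
$$

Fourier inversion gives $|\psi(\zeta)|\le Ce^{q|\operatorname{Im}\zeta|}$. By (18), the force $e_n$ has the form (17) with total mass at most

$$
C\eta e^{\pi qK/2}=C\eta e^{(q\,s(t)/s_0)\Lambda}.
$$

By (19), this mass is less than $h$ for large $N$.

We claim that for any $\mu=1+(1+o(1))h\lambda$,

$$
\frac\Omega\eta\sum_n\mu^{k-n}e_n=\mathcal F_\psi(u)+o(1),\qquad 
\frac\Omega\eta\sum_n\mu^{k-n}|e_n|\le C,\tag{21}
$$

and that the indices with $t_n>t+\delta_1$ contribute $o(1)$ to both sums. We distinguish three ranges.

*Early times, $t_n\le t-2\delta_0$.* By (20) and $|\Psi'|\le CK$, these terms contribute at most $e^{C\lambda-cR^2}=o(1)$.

*Late times, $t_n>t+\delta_1$.* Since $\Psi$ is bounded, these terms contribute at most $CNe^{-c\lambda}=o(1)$.

*Remaining times.* By (20), the terms containing $\tilde x_n$ contribute at most $e^{C\lambda-cR^2}$. For the other terms, write $\sigma_n=\Omega(t_n-t_k)$. We have $|x_n|\ge\frac12Rs_0|t_n-t_k|$, and hence

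$$
|Kx_n|\ge|\sigma_n|/2,\qquad \mu^{k-n}\le e^{C|x_n|}.
$$

The Gaussian factor in $\Psi$ absorbs this weight, and $Kh\to0$. Each summand is therefore at most $Ch\Omega(1+|\sigma_n|)^{-2}$ in absolute value.

For bounded $\sigma_n$, we have $Kx_n=\sigma_n+o(1)$, $x_n=o(1)$ and $\mu^{k-n}=1+o(1)$. The summand is then $h\Omega(\psi(\sigma_n)+o(1))u_n$. Since $h\Omega$ is bounded, the tails $|\sigma_n|>L$ are uniformly small for large $L$. This proves (21).

### C.4 Amplification

Take a unit with force $(1-h)\tanh A_{n-1}+e_n$, where $A_n=Ry_n+\vartheta Rz_n$ is formed from its own state. This force has the form (17). With $a=(1-h)R-\gamma$ and $b=(1-h)\vartheta R-\epsilon$, the recursion reads

$$
z_n-z_{n-1}=h'(ay_{n-1}+bz_{n-1}+e_n+\tilde e_n),\qquad|\tilde e_n|\le|A_{n-1}|^3.
$$

The characteristic equation of the linear part is $(\mu-1)^2=hh'a\mu+h'b(\mu-1)$. Its roots satisfy

$$
\mu_+=1+(1+o(1))h\lambda,\qquad 1-Ch\lambda\le\mu_-<1.
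$$

Variation of constants gives

$$
A_n=\sum_{i\le n}\big(c_+\mu_+^{n-i}+c_-\mu_-^{n-i}\big)(e_i+\tilde e_i),\qquad 
c_\pm=\pm\frac{h'R\big(h\mu_\pm+\vartheta(\mu_\pm-1)\big)}{\mu_+-\mu_-}.\tag{22}
$$

Since $R(1+\vartheta\lambda)=\lambda^2$, the coefficient $c_+$ has order $h\lambda$, and $|c_-|\le Cc_+$.

We now fix $\eta$ by

$$
c_+\mu_+^{N-k}\,\eta/\Omega=\iota,\qquad \iota:=1/\log N.
$$

This gives $\eta=e^{-(1+o(1))\Lambda}$, as required in §C.3.

By (21), the terms $e_i$ contribute at most $C_1\iota\mu_+^{n-N}$ to (22). If $|A_i|\le2C_1\iota\mu_+^{i-N}$ for all $i<n$, then the terms $\tilde e_i$ contribute at most

$$
Ch\lambda\,\iota^3\sum_{i\le n}\mu_+^{\,n-i+3(i-N)}\le C\iota^3\mu_+^{n-N}.
$$

By induction, both bounds hold for all $n\le N$ once $N$ is large.

For $t_n\ge t+\delta_1$, the terms $c_-\mu_-^{n-i}e_i$ sum to at most $Cc_+\eta=o(\iota\mu_+^{n-N})$, because $\sum_i|e_i|\le C\eta$. Using (21) once more, we conclude that

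$$
|A_n|\le C\iota\mu_+^{n-N}\quad(n\le N),\qquad 
A_n=\iota\mu_+^{n-N}\big(\mathcal F_\psi(u)+o(1)\big)\quad(t_n\ge t+\delta_1).\tag{23}
$$

### C.5 Readout

Add a last unit with force $c_0A_{n-1}^{\,j}e^{-A_{n-1}^2}$, which is allowed by (18). By (1) and (4), a force of size one at step $N-i$ changes the final position by $h^2(i+1)\big(1+O((i+1)h)\big)$. Moreover,

$$
\sum_{i\ge0}h^2(i+1)\mu_+^{-j(i+1)}=\frac{1+o(1)}{(j\lambda)^2},\qquad 
\sum_{i\ge0}h^3(i+1)^2\mu_+^{-j(i+1)}=O(\lambda^{-3}).
$$

Together with (23), this shows that the final position of the last unit is

$$
\frac{c_0\,\iota^{\,j}}{(j\lambda)^2}\Big(\mathcal F_\psi(u)^j+o(1)\Big),
$$

uniformly in $u\in[-1,1]^N$. The required readout coefficient is $O(\lambda^2\log^jN)$, which is $o(N^2)$ because $\lambda\le CN^{1-\alpha}$. This completes the proof. ∎
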